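# Operator monotone choice rules and the diversity of identical drivers in traffic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which profiles of mixed strategies can be reached by identical drivers who follow the payoff-based procedure of Cominetti, Melo and Sorin on a network of parallel links. Under Logit choice, every completely mixed profile is an equilibrium, and a global maximizer of the potential, for suitable increasing travel times. The choice rules for which every profile can be an equilibrium are characterized by operator monotone functions. On two routes, the travel times can be chosen so that Logit learning converges almost surely to the prescribed profile, up to the names of the drivers. We also determine the exact amount of congestion needed for $m$ distinct behaviors to coexist on two routes.

*Keywords:* Congestion games; Learning; Logit equilibrium; Operator monotone functions; Stochastic algorithms

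## 1. Introduction

Cominetti, Melo and Sorin (2010), hereafter CMS, study drivers who keep an estimate of each route's payoff, choose a route by a Logit rule, and revise only the estimate of the route just used. The rest points of this procedure are quantal response equilibria (McKelvey and Palfrey, 1995). They are also the critical points of an entropic perturbation of the potential of Rosenthal (1973). Let $\beta$ be a Logit parameter common to all drivers, and $\delta$ the largest delay caused by one additional user. CMS prove that all drivers behave alike at equilibrium when $\beta\delta<2$, and report an intricate family of asymmetric rest points for larger values.

Little is known about these asymmetric states. Dumett and Cominetti (2018) describe them for two drivers and two routes. Duffy and Hopkins (2005) show that related learning rules sort the players of a linear market entry game into those who enter and those who stay out. Kirman et al. (2023) study clusters of entry behavior in experiments as a test of symmetric models.

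The limiting cases suggest that identical drivers can differ only in a few ways. They all behave alike when noise is large, and also in non-atomic Logit models. At a Nash equilibrium on two strictly congested routes, all drivers who randomize use the same probability, so there are at most three behaviors.

We ask *how different identical drivers can become*, and find that there is no restriction. For any number of drivers and routes, every completely mixed profile is a potential-maximizing Logit equilibrium of some traffic game. On two routes, the game can be chosen so that this profile is learned with probability one, up to a permutation of the drivers.

For example, let $\beta=\ln 2$. Suppose that one route takes 8, 18 or 23 minutes when it carries one, two or three users, and that the other always takes 20. Whatever their initial estimates, three identical drivers almost surely end up using the first route with probabilities $\frac12$, $\frac23$ and $\frac45$, in some order.

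The closest earlier results obtain arbitrary behavior by building the differences into the players. Haile et al. (2008) rationalize any behavior in a given game by choosing each player's noise distribution, and Yu et al. (2022) design player-specific cost matrices with a prescribed Logit equilibrium. Here the noise is fixed, all players have the same costs, and these costs must increase with the load. This last requirement leads to the operator monotone functions of Löwner (1934).

Section 2 constructs the travel times and characterizes the choice rules for which they always exist. Section 3 treats Logit choice on two routes. It shows that $m$ distinct behaviors require $\beta\delta>2^{m-1}/(m-1)$, whatever the number of drivers, and that this bound is sharp. The constant 2 of CMS is the first term of this sequence. The section ends with the proof of almost sure convergence.

The equilibrium results of Section 2 hold for any number of routes. The thresholds and the convergence theorem are proved for two routes only, and in the convergence theorem one route has constant travel time.

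## 2. Equilibria of identical drivers

### 2.1. The model

There are $N\ge2$ drivers and $M\ge2$ routes. A *traffic game* specifies travel times $c^r_1\le\dots\le c^r_N$ for each route $r$, indexed by the load. We set $\delta=\max_{r,u}(c^r_{u+1}-c^r_u)$.

Let $\Delta^\circ$ be the set of strictly positive probability vectors on the routes. A *profile* is an element $\pi=(\pi^{ir})$ of $(\Delta^\circ)^N$. All drivers use the same *choice rule* $\sigma:\mathbb R^M\to\Delta^\circ$. We assume that $\sigma$ is onto, and that $\sigma(x)=\sigma(y)$ if and only if $x-y$ is a constant vector. The main example is the Logit rule with parameter $\beta>0$,
$$\sigma^r(x)=\frac{\exp(\beta x^r)}{\sum_a\exp(\beta x^a)}.\tag{1}$$

On day $n$, driver $i$ has perceptions $x^i_n\in\mathbb R^M$ and independently draws a route $r^i_n$ from $\sigma(x^i_n)$. If $U^r_n$ is the resulting load of route $r$, the *learning process* is
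$$x^{ir}_{n+1}=x^{ir}_n+\gamma_n\mathbf 1_{\{r^i_n=r\}}\big(-c^r_{U^r_n}-x^{ir}_n\big).\tag{2}$$
The steps $\gamma_n\in(0,1)$ are deterministic, with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. Adding one constant to all travel times merely translates the perceptions, so we allow travel times of either sign.

Write $F^{ir}(\pi)=-\mathbb E_\pi[c^r_{U^r_i+1}]$, where $U^r_i$ counts the users of $r$ other than $i$. The mean field of (2) is the *adaptive dynamics*
$$\dot x^{ir}=\pi^{ir}\big[F^{ir}(\pi)-x^{ir}\big],\qquad \pi^i=\sigma(x^i).\tag{3}$$
A profile is an *equilibrium* if $\pi^i=\sigma(F^i(\pi))$ for all $i$. The rest points of (3) are the corresponding vectors $x=F(\pi)$. Under (1), the equilibria are the critical points on $(\Delta^\circ)^N$ of the *potential* (CMS, Proposition 11)
$$\Psi(\pi)=-\sum_r\mathbb E_\pi\Big[\sum_{u=1}^{U^r}c^r_u\Big]-\frac1\beta\sum_{i,r}\pi^{ir}(\ln\pi^{ir}-1).\tag{4}$$

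### 2.2. Travel times for a prescribed profile

Consider first a single route, with times $c=(c_1,\dots,c_N)$ and increments $d_k=c_{k+2}-c_{k+1}$ for $0\le k\le N-2$. Suppose the drivers use it independently, with probabilities $q\in(0,1)^N$. Let $U$ be the load, $U_i$ the load without $i$, and $U_{ij}$ the load without $i$ and $j$. Put
$$f_i(q)=-\mathbb E_q[c_{U_i+1}],\qquad \kappa_{ij}(q)=\mathbb E_q[d_{U_{ij}}]\quad(i\ne j).$$
Conditioning on driver $j$ gives $f_i=-\mathbb E_q[c_{U_{ij}+1}]-q_j\kappa_{ij}$, and hence
$$\frac{\partial f_i}{\partial q_j}=-\kappa_{ij},\qquad f_i-f_j=(q_i-q_j)\,\kappa_{ij}.\tag{5}$$

Given $\phi:(0,1)\to\mathbb R$, we say that $c$ *supports* $p\in(0,1)^N$ if $f_i(p)=\phi(p_i)$ for all $i$. This property passes to subsets of drivers. Indeed, if $V$ is the load due to drivers $m+1,\dots,N$, then
$$\tilde c_u=\mathbb E_p[c_{u+V}],\qquad u=1,\dots,m,\tag{6}$$
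supports $(p_1,\dots,p_m)$. The increments of $\tilde c$ are averages of those of $c$.

For $a\in(0,1)$ and $s\in[0,1]$, define
$$\ell_a(s)=as+(1-a)(1-s),\qquad L_p=\prod_i\ell_{p_i}.$$
We call $\phi$ *operator monotone* if there is a finite nonnegative measure $\nu$ on $[0,1]$ such that
$$\phi[a,b]:=\frac{\phi(a)-\phi(b)}{a-b}=\int\frac{d\nu}{\ell_a\ell_b}\qquad(a\neq b).\tag{7}$$
By Löwner's theorem, this is equivalent to monotonicity on symmetric matrices of every size. It is also equivalent to having an analytic continuation to the upper half-plane with nonnegative imaginary part (see Bhatia, 1997, §V.4, after an affine change of variables).

Since $\frac{d}{ds}\ln(\ell_a/\ell_b)=(a-b)/(\ell_a\ell_b)$, the functions $\ln a$ and $\ln\frac a{1-a}$ satisfy (7) with Lebesgue measure on $[\frac12,1]$ and on $[0,1]$, respectively.

**Lemma 1.** *Let $\phi$ satisfy (7) and let $p\in(0,1)^N$. Then $p$ is supported by a nondecreasing sequence $c$ with increments*
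$$d_k=\int\frac{s^k(1-s)^{N-2-k}}{L_p(s)}\,d\nu(s).\tag{8}$$
*If the $p_i$ are distinct, no other sequence supports $p$.*

**Proof.** Let $B_k$ be the integrand in (8). By independence, for every $q$,
$$\sum_k\mathbb P_q(U_{ij}=k)\,B_k=\frac{L_q}{L_p}\,\frac1{\ell_{q_i}\ell_{q_j}}.\tag{9}$$
Taking $q=p$ and integrating gives $\kappa_{ij}(p)=\phi[p_i,p_j]$ whenever $p_i\ne p_j$. By (5), $f_i(p)-\phi(p_i)$ does not depend on $i$, and we choose $c_1$ to make it zero.

Now suppose that the $p_i$ are distinct. The $B_k$ form a basis of
$$\mathcal V_p=\{w/L_p:\ w\text{ is a polynomial of degree at most }N-2\}.$$
So do the $N-1$ functions $1/(\ell_{p_1}\ell_{p_j})$ with $j\geq2$. They are independent because the $1/\ell_a$ have distinct poles, except for $1/\ell_{1/2}$, which is constant.

Any supporting sequence defines a linear form $\Lambda_p$ on $\mathcal V_p$ by $\Lambda_p(B_k)=d_k$. By (5) and (9),
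$$\Lambda_p\big(1/(\ell_{p_i}\ell_{p_j})\big)=\phi[p_i,p_j]\qquad(i\ne j).\tag{10}$$
This determines $\Lambda_p$, hence the increments, and then $c_1$. □

We call the sequence of Lemma 1 *canonical* for $(\phi,p)$. Its one-route potential is
$$\psi(q)=-\mathbb E_q\Big[\sum_{u=1}^Uc_u\Big]-\sum_i\int_{1/2}^{q_i}\phi(a)\,da,$$
and satisfies $\partial_i\psi=f_i(q)-\phi(q_i)$. This function need not be concave, but its distance from the maximum has a closed form.

**Proposition 2.** *For the canonical sequence and every $q\in(0,1)^N$, with $R=L_q/L_p$,*
$$\psi(p)-\psi(q)=\int\frac{R-1-\ln R}{(2s-1)^2}\,d\nu(s)\ \ge\ 0.\tag{11}$$

**Proof.** Call the integral $D(q)$. Since $R(\frac12)=1$, the integrand extends smoothly to all $(s,q)\in[0,1]\times(0,1)^N$. From $\partial_i\ln R=(2s-1)/\ell_{q_i}$ we get
$$\partial_iD=\int\frac{R-1}{(2s-1)\,\ell_{q_i}}\,d\nu.\tag{12}$$
For $j\neq i$, identity (9) gives
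$$\partial_j\partial_iD=\int\frac{R}{\ell_{q_i}\ell_{q_j}}\,d\nu=\kappa_{ij}(q).\tag{13}$$
Since $R/\ell_{q_i}$ does not depend on $q_i$, we also have $\partial_i^2D=\int\ell_{q_i}^{-2}d\nu=\phi'(q_i)$. By (5), the Hessian of $\psi+D$ therefore vanishes identically. Its gradient vanishes at $p$, so $\psi+D$ is constant, and $D(p)=0$. □

The right side of (11) is an Itakura–Saito divergence between the generating polynomials of the two loads. Related integral formulas, which express entropy through elementary symmetric polynomials, appear in Jozsa and Mitchison (2015).

**Theorem 3.** *Assume the Logit rule. For all $N$, $M$ and $\beta$, and every profile $\pi$, there is a traffic game with strictly increasing travel times in which $\pi$ is an equilibrium and a global maximizer of $\Psi$. The maximizers are exactly the profiles $\tilde\pi$ such that, for each $r$, the vector $(\tilde\pi^{ir})_i$ is a permutation of $(\pi^{ir})_i$.*

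**Proof.** Give route $r$ the canonical sequence for $\phi=\frac1\beta\ln$ and $p=(\pi^{ir})_i$. Its increments are positive. We have $F^{ir}(\pi)=\frac1\beta\ln\pi^{ir}$, so $\pi$ is an equilibrium.

Up to a constant, $\Psi$ is the sum of the one-route potentials, so $\pi$ is a maximizer by Proposition 2. The integral in (11) vanishes exactly when $L_q=L_p$ on $[\frac12,1]$. Comparing the zeros of these polynomials shows that this holds exactly when $q$ is a permutation of $p$. □

The set of maximizers cannot be made smaller, since (4) is invariant under these permutations in every traffic game.

### 2.3. Universal choice rules

Call a choice rule *universal* if, for every $N$, every profile is an equilibrium of some traffic game. To characterize these rules we need a converse of Lemma 1. It is related to the real-variable description of Stieltjes transforms by Widder (1938), and it requires no regularity.

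**Lemma 4.** *Let $\phi:(0,1)\to\mathbb R$ be any function. Suppose that, for all $N\ge2$, every $p\in(0,1)^N$ with distinct entries is supported by a nondecreasing sequence. Then $\phi$ is operator monotone.*

**Proof.** For each such $p$, the proof of Lemma 1 gives a linear form $\Lambda_p$ on $\mathcal V_p$ which satisfies (10) and is nonnegative on each $B_k$. The functions in (10) span $\mathcal V_p$. Hence $\Lambda_{p'}$ extends $\Lambda_p$ whenever the entries of $p'$ include those of $p$. We obtain a single linear form $\Lambda$ on the subspace $\mathcal V=\bigcup_p\mathcal V_p$ of $C[0,1]$.

Let $g=w/L_p\in\mathcal V_p$ be strictly positive on $[0,1]$. By Pólya's theorem (Hardy et al., 1952, Theorem 56), for large $n$ all coefficients of $w$ in the basis $s^k(1-s)^{N+n-2-k}$ are strictly positive. Since $\ell_{1/2}\equiv\frac12$, the same holds for $w\,\ell_{a_1}\cdots\ell_{a_n}$ when the $a_l$ are close enough to $\frac12$.

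Choose the $a_l$ distinct and different from the $p_i$. Then $g$ is a positive combination of the functions $B_k$ associated with $p'=(p,a_1,\dots,a_n)$, and so $\Lambda(g)\ge0$.

The space $\mathcal V$ contains a strictly positive function. Adding small multiples of it shows that $\Lambda$ is nonnegative on all nonnegative elements of $\mathcal V$. By the M. Riesz extension theorem, $\Lambda$ extends to a positive form on $C[0,1]$, which is integration against a finite measure $\nu$. Now (10) becomes (7). □

With two routes, let $q_i=\pi^{i1}$ and define the *net times*
$$\bar c_u=c^1_u-c^2_{N+1-u}.\tag{14}$$
Their increments lie in $[0,2\delta]$, and $F^{i1}-F^{i2}$ is the function $f_i(q)$ associated with $\bar c$.

**Theorem 5.** *A choice rule $\sigma$ is universal if and only if there are operator monotone functions $\phi_1,\dots,\phi_M$ such that*
$$\sigma\big(\phi_1(\rho^1),\dots,\phi_M(\rho^M)\big)=\rho\qquad\text{for all }\rho\in\Delta^\circ.\tag{15}$$

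**Proof.** *Sufficiency.* Give route $r$ the canonical sequence for $\phi_r$ and $(\pi^{ir})_i$. Then $F^{ir}(\pi)=\phi_r(\pi^{ir})$, so $\pi$ is an equilibrium.

*Necessity for $M=2$.* Define $\phi(a)=x^1-x^2$, where $\sigma(x)=(a,1-a)$. A vector $p$ is an equilibrium exactly when $\bar c$ supports it for $\phi$. By Lemma 4, $\phi$ is operator monotone. Take $\phi_1=\phi$ and $\phi_2=0$.

*Necessity for $M\geq3$.* Call $\rho,\tilde\rho\in\Delta^\circ$ *adjacent* if $\rho^r=\tilde\rho^r$ for some $r$. Any two points of $\Delta^\circ$ are joined by a finite chain of adjacent points. To see this, repeatedly transfer mass from a coordinate in excess to one in deficit until one of the two is correct. Each transfer leaves a third coordinate unchanged.

Fix $x_0\in\mathbb R^M$ and put $\rho_0=\sigma(x_0)$. Let $A\subset\Delta^\circ$ be a finite set with at least two elements which contains $\rho_0$ and is connected under adjacency. Take one driver for each $\rho\in A$, and a game in which this profile is an equilibrium. Let $x_A(\rho)\in\sigma^{-1}(\rho)$ be that driver's expected payoff vector. Translating all travel times, we may assume that $x_A(\rho_0)=x_0$.

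By (5), $\rho^r=\tilde\rho^r$ implies $x^r_A(\rho)=x^r_A(\tilde\rho)$. Moreover, an element of $\sigma^{-1}(\rho)$ is determined by any one of its coordinates. Following chains from $\rho_0$, we see that $x_A$ does not depend on the game chosen, and that $x_{A'}$ extends $x_A$ when $A\subset A'$.

Every finite subset of $\Delta^\circ$ lies in such a set $A$. The maps $x_A$ therefore combine into one map on $\Delta^\circ$, whose $r$-th coordinate is a function $\phi_r(\rho^r)$ of $\rho^r$ alone. This gives (15).

Finally, given distinct $p_1,\dots,p_m$, choose $A$ to contain points with these $r$-th coordinates. By (6), some nondecreasing sequence supports $(p_1,\dots,p_m)$ for $\phi_r$. Lemma 4 applies. □

**Remark.** Condition (15) describes additive perturbed utility (Fudenberg et al., 2015), with marginal costs that are operator monotone and may depend on the route.

On two routes, the rule $\sigma^1(x)=G(x^1-x^2)$ is universal exactly when $G^{-1}$ is operator monotone. This fails for the Laplace distribution, whose quantile function is not analytic. It holds for Probit, by the following argument.

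The normal distribution function $G$ is entire, has no critical points, and has $0$ and $1$ as its only finite asymptotic values. The inverse of an entire function can be continued along any path that avoids its critical and asymptotic values (Nevanlinna, 1970, Chapter XI). Thus $G^{-1}$ continues from $(0,1)$ to the upper half-plane. It takes no real value there, because $G$ is real on $\mathbb R$. Its imaginary part is then positive, because $(G^{-1})'>0$ on $(0,1)$.

## 3. An application to two-route games

From now on $M=2$ and the rule is Logit. We identify a profile with the vector $q$ of probabilities of route 1, and we fix
$$\phi(a)=\frac1\beta\ln\frac a{1-a},\qquad d\nu=\frac{ds}\beta\ \text{ on }[0,1].$$
The quantities $f_i$, $\kappa_{ij}$ and $\psi$ refer to the net times (14). The equilibria are the vectors supported by $\bar c$. The functions $\Psi$ and $\psi$ have the same gradient in $q$, so they differ by a constant.

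### 3.1. Congestion thresholds

A *class* is a maximal set of drivers who use the same mixed strategy.

**Theorem 6.** *Let $m\ge2$. If a two-route game, with any number of drivers, has an equilibrium with at least $m$ classes, then*
$$\beta\delta>\frac{2^{m-1}}{m-1}.\tag{16}$$
*Conversely, there are games with $m$ drivers, an equilibrium with $m$ classes, and $\beta\delta$ arbitrarily close to this bound.*

**Proof.** Choose $m$ drivers with distinct probabilities $p=(p_1,\dots,p_m)$, and average out the others as in (6). The resulting increments $\tilde d_k$ are at most $2\delta$. By the uniqueness in Lemma 1, they are given by (8) with $N=m$.

Since $\ell_a(s)+\ell_a(1-s)=1$, we have $L_p(s)L_p(1-s)\le4^{-m}$. The inequality is strict for $s\ne\frac12$, because some $p_i$ differs from $\frac12$. The arithmetic-geometric mean inequality now gives
$$4\beta\delta\ \ge\ \beta(\tilde d_0+\tilde d_{m-2})=\int_0^1s^{m-2}\Big[\frac1{L_p(s)}+\frac1{L_p(1-s)}\Big]ds\ >\ \frac{2^{m+1}}{m-1}.$$

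For the converse, take $N=m$ and distinct $p_i$, and let $\bar c$ be canonical for $p$. The game $c^1_u=\frac12\bar c_u$, $c^2_u=-\frac12\bar c_{N+1-u}$ has net times $\bar c$ and $\delta=\frac12\max_kd_k$. As $p\to(\frac12,\dots,\frac12)$,
$$\beta d_k\to 2^m\int_0^1s^k(1-s)^{m-2-k}ds=\frac{2^m}{(m-1)\binom{m-2}k}.$$
Hence $\beta\delta\to2^{m-1}/(m-1)$. □

For $m=2,\dots,6$ the thresholds are $2,\,2,\,\frac83,\,4,\,\frac{32}5$. The largest possible number of classes grows like $\log_2(\beta\delta)$. In particular, the large increments that (8) can produce are unavoidable.

The shape of the travel times gives a second bound.

**Corollary 7.** *If both travel times are polynomials of degree at most $n$ in the load, an equilibrium has at most $n+1$ classes for even $n$, and at most $n+2$ classes for odd $n$.*

**Proof.** Take $m$ even in the first part of the preceding proof. Then
$$\sum_k(-1)^k\binom{m-2}k\tilde d_k=\frac1\beta\int_0^1\frac{(1-2s)^{m-2}}{L_p(s)}\,ds>0.$$
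The left side is a difference of order $m-2$ of a polynomial in $k$ of degree at most $n-1$. So every even $m\ge2$ not exceeding the number of classes satisfies $m\le n+1$. □

Thus affine travel times allow at most three classes, and quartic ones at most five, for all $N$ and $\beta$.

### 3.2. Critical points of the potential

A game with canonical net times generally has equilibria other than the permutations of $p$, such as the symmetric one. We show that each of them contains two drivers who behave alike and whose separation raises the potential. The argument uses the variation diminishing property of the Cauchy kernel (Karlin, 1968), in a form that we prove directly.

**Proposition 8.** *Let $\bar c$ be canonical for $p\in(0,1)^N$, and let $q$ be an equilibrium that is not a permutation of $p$. Then there are $i\ne j$ with*
$$q_i=q_j\qquad\text{and}\qquad\kappa_{ij}(q)>\phi'(q_i).\tag{17}$$
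*In particular, the permutations of $p$ are the only local maximizers of $\Psi$.*

**Proof.** Put $t_i=q_i/(1-q_i)$ and $\tau_i=p_i/(1-p_i)$, and substitute $s=1/(1+z)$ with $z>0$. Then
$$\ell_{q_i}=\frac{z+t_i}{(1+t_i)(1+z)},\qquad R=\prod_i\frac{(z+t_i)(1+\tau_i)}{(z+\tau_i)(1+t_i)}.$$
The rational function $W=(R-1)/(1-z)$ is not identically zero, has no pole on $[0,\infty)$, and is $O(1/z)$ at infinity. By (12), the equilibrium conditions read
$$\int_0^\infty\frac{W(z)}{z+t_i}\,dz=0\qquad\text{for all }i.\tag{18}$$
Suppose that $q_i=q_j$. Using (13), then $1-z=(1+t_i)-(z+t_i)$ and (18), we obtain
$$\beta\big[\kappa_{ij}(q)-\phi'(q_i)\big]=\int_0^1\frac{R-1}{\ell_{q_i}^2}\,ds=(1+t_i)^3\int_0^\infty\frac{W(z)}{(z+t_i)^2}\,dz.\tag{19}$$
We must find a repeated value $t_i$ for which the last integral is positive.

Let $\chi(t)=\#\{i:t_i>t\}-\#\{i:\tau_i>t\}$. This is a nonzero integer-valued step function with compact support in $(0,\infty)$, and
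$$V(z):=\frac{\ln R}{1-z}=\int_0^\infty\frac{\chi(t)}{(1+t)(z+t)}\,dt.$$
The functions $V$ and $W$ have the same sign everywhere. Let $z_1<\dots<z_k$, with $k\geq0$, be the points of $(0,\infty)$ where $W$ changes sign. Let $\epsilon=\pm1$ be its sign just to the right of $0$.

*Step 1: there are continuity points $b_0<\dots<b_k$ of $\chi$ with $\epsilon(-1)^j\chi(b_j)>0$.*

Suppose not. Then there is a product $v(t)$ of at most $k$ factors $\alpha-t$, each with $\alpha>0$, such that $\epsilon\chi v\le0$ almost everywhere. To obtain it, put one zero at each sign change of $\chi$. If the first nonzero value of $\epsilon\chi$ is positive, put one more zero to the left of the support.

Choose $z_0>0$ smaller than $z_1,\dots,z_k$, with $\epsilon V(z_0)>0$, and expand
$$\frac{v(t)}{\prod_{l=0}^k(t+z_l)}=\sum_{l=0}^k\frac{A_l}{t+z_l},\qquad A_0=\frac{v(-z_0)}{\prod_{l\ge1}(z_l-z_0)}>0.$$
Integrate against $\epsilon\chi(t)/(1+t)$. The left side gives a nonpositive number. Since $V(z_l)=0$ for $l\geq1$, the right side gives $A_0\,\epsilon V(z_0)>0$, a contradiction.

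*Step 2: choice of poles.*

If $\chi(b_j)>0$, let $a_j$ be the right endpoint of the maximal interval around $b_j$ on which $\chi>0$. If $\chi(b_j)<0$, let $a_j$ be the left endpoint of the maximal interval around $b_j$ on which $\chi<0$. In both cases $\chi$ jumps down at $a_j$, so $a_j$ is one of the $t_i$.

We have $a_0\le\dots\le a_k$. An equality $a_j=a_{j+1}$ is possible only if $\chi(b_j)>0$, so no three of these points coincide. When it occurs, $\chi$ drops by at least 2 at $a_j$, which is therefore a repeated value of the $t_i$.

*Step 3: a test function.*

Let $w(z)=\epsilon\prod_{l=1}^k(z_l-z)$ and $g(z)=w(z)/\prod_{j=0}^k(z+a_j)$. Since $wW\ge0$ and $wW\not\equiv0$, we have $\int_0^\infty gW\,dz>0$.

Expand $g$ in partial fractions. By (18), the terms $1/(z+a_j)$ contribute nothing to this integral. Each coincidence $a_j=a_{j+1}$ produces a term $1/(z+a_j)^2$ with coefficient
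$$\frac{w(-a_j)}{\prod_{l\ne j,j+1}(a_l-a_j)}.$$
This coefficient has sign $\epsilon(-1)^j$, which is the sign of $\chi(b_j)$ and hence positive. It follows that $\int_0^\infty W(z)(z+a_j)^{-2}dz>0$ for at least one repeated value $a_j$. By (19), this proves (17).

The second derivative of $\psi$ in the direction that raises $q_i$ and lowers $q_j$ at unit speed is $2[\kappa_{ij}(q)-\phi'(q_i)]>0$. So $q$ is not a local maximizer. □

### 3.3. Almost sure convergence of the learning process

**Theorem 9.** *Let $\beta>0$, $N\ge2$ and $p\in(0,1)^N$ be arbitrary, and let $\bar c$ be canonical for $p$. Consider the game $c^1_u=c_0+\bar c_u$, $c^2_u=c_0$, where $c_0$ is any constant. From all initial perceptions, the learning process (2) converges almost surely, and the limiting probabilities of route 1 are a permutation of $p$.*

We need two auxiliary facts. The first is a direct application of a theorem of Ax (1971): if $z_1,\dots,z_k\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$ and $k\ge1$, then $\mathbb C(z_1,\dots,z_k,e^{z_1},\dots,e^{z_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.

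**Lemma 10.** *The game in Theorem 9 has finitely many equilibria.*

**Proof.** In the variables $y_i=\beta\phi(q_i)$, the equilibria form a compact real analytic set given by equations $y_i=Q_i(e^{y_1},\dots,e^{y_N})$, with $Q_i$ rational. If this set is infinite, the curve selection lemma gives a nonconstant analytic arc $y(t)$ in it.

Among the series $y_i(t)-y_i(0)$, choose a basis $z_1,\dots,z_k$ of their span over $\mathbb Q$. Every $e^{y_i(t)}$ is algebraic over $\mathbb C(e^{z_1},\dots,e^{z_k})$, and by the equations so is every $y_i(t)$. The transcendence degree in Ax's theorem is then at most $k$, a contradiction. □

The second fact is a non-convergence result of the type proved by Pemantle (1990) and Brandière and Duflo (1996). Since the noise in our process is degenerate, we include a proof, which follows their method.

**Lemma 11.** *Let $x_{n+1}=x_n+\gamma_n(h(x_n)+\xi_{n+1})$, with steps as in (2). Assume that $h$ is smooth and that $\xi_{n+1}$ is a uniformly bounded martingale difference with conditional covariance $Q(x_n)$, where $Q$ is continuous. Suppose that $h(x^*)=0$, and that a row vector $\vartheta$ satisfies $\vartheta Dh(x^*)=\lambda\vartheta$ with $\lambda>0$ and $\vartheta Q(x^*)\vartheta^\top>0$. Then $\mathbb P(x_n\to x^*)=0$.*

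**Proof.** Take $x^*=0$. Split the space as $E^+\oplus E^-$, according to whether the eigenvalues of $Dh(0)$ have positive or nonpositive real part. By the center-stable manifold theorem (Kelley, 1967), there is a locally invariant $C^2$ graph $x^+=g(x^-)$ with $g(0)=0$ and $Dg(0)=0$.

Set $\eta(x)=x^+-g(x^-)$. The $C^1$ map $D\eta\cdot h$ vanishes on the graph. It therefore equals $A(x)\eta(x)$, with $A$ continuous and $A(0)=Dh(0)|_{E^+}$. Choose an inner product on $E^+$ for which $\langle A(0)v,v\rangle>0$ whenever $v\ne0$. Near $0$ we then have $|(I+\gamma_nA)\eta|\ge|\eta|$ and
$$\eta(x_{n+1})=\big(I+\gamma_nA(x_n)\big)\eta(x_n)+\gamma_nD\eta(x_n)\xi_{n+1}+O(\gamma_n^2).$$
Since $\vartheta$ vanishes on $E^-$, the conditional variance of $D\eta(x_n)\xi_{n+1}$ is bounded away from zero near $0$.

Write $S_n=|\eta(x_n)|$, and let $\mathbb E_n$ and $\mathbb P_n$ denote conditioning on the history up to $x_n$. There are a small ball $B$ around $0$ and constants $b,C>0$ such that, for $n$ large and $x_n\in B$,
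$$|S_{n+1}-S_n|\le C\gamma_n,\qquad \mathbb E_nS_{n+1}\ge S_n-C\gamma_n^2,\qquad \mathbb E_nS_{n+1}^2\ge S_n^2+b\gamma_n^2.\tag{20}$$

Let $\Gamma$ be the event that $x_k\to0$ and $x_k\in B$ for all $k\ge n_0$. It suffices to show that $\mathbb P(\Gamma)=0$ for each $n_0$. Fix a large $n\geq n_0$, with $\alpha^2:=\sum_{k\ge n}\gamma_k^2\le1$. We may assume $x_n\in B$, since otherwise $\mathbb P_n(\Gamma)=0$. Stop the process when it next leaves $B$.

Let $T$ be the first $k\ge n$ with $S_k\ge3C\alpha$, and put $P=\mathbb P_n(\Gamma,\,T=\infty)$. If $T=n$, then $P=0$. Otherwise $S_{k\wedge T}\le4C\alpha$ for all $k\geq n$. Summing the last inequality in (20) and letting $k\to\infty$ gives
$$b\alpha^2P\le16C^2\alpha^2(1-P).$$
In both cases $P\le1-b_1$, where $b_1=b/(b+16C^2)$.

On $\{T<\infty\}$, the first two inequalities in (20) give $S_k\ge2C\alpha+Z_k$ for $k\ge T$. Here $Z$ is a martingale started at zero, with variance at most $C^2\alpha^2$. By Chebyshev's inequality for its limit, the conditional probability that $S_k\to0$ is at most $\frac14$. Therefore
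$$\mathbb P_n(\Gamma)\le P+\tfrac14(1-P)\le1-\tfrac34b_1.$$
Since $\mathbb P_n(\Gamma)\to\mathbf 1_\Gamma$ almost surely, $\mathbb P(\Gamma)=0$. □

**Proof of Theorem 9.** We may take $c_0=0$. Write $y_i=x^{i1}$ and $e_i=x^{i2}$, so that $\phi(q_i)=y_i-e_i$. The dynamics (3) become
$$\dot y_i=q_i\big[f_i(q)-y_i\big],\qquad \dot e_i=-(1-q_i)e_i.\tag{21}$$

*Convergence.* The sequence $x_n$ is bounded, since each update is an average with a payoff. Its limit set is therefore almost surely compact, connected, invariant and internally chain transitive for (21) (Benaïm, 1999, Propositions 4.1 and 4.2, Theorem 5.7).

Every compact invariant set lies in $\{e=0\}$, because on such a set a nonzero $e_i$ would grow exponentially in backward time. On $\{e=0\}$ we have $y_i=\phi(q_i)$, and hence
$$\frac d{dt}\psi(q)=\sum_i\frac{q_i}{\phi'(q_i)}\big[f_i(q)-\phi(q_i)\big]^2.$$
So $\psi$ is a strict Lyapunov function there. When a flow has a strict Lyapunov function and finitely many rest points, every internally chain transitive set consists of rest points (Benaïm, 1999, Proposition 6.4). By Lemma 10 and connectedness, $x_n$ converges almost surely to a rest point.

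*Exclusion of the other rest points.* Let $x^*$ be a rest point whose profile $q$ is not a permutation of $p$. Take $i,j$ as in (17), and put $a=q_i$ and $\mu=\kappa_{ij}(q)/\phi'(a)>1$. By (5), the linearization of (21) at $x^*$ acts on $\hat y=y_i-y_j$ and $\hat e=e_i-e_j$ as
$$\frac{d\hat y}{dt}=a\big[(\mu-1)\hat y-\mu\hat e\big],\qquad \frac{d\hat e}{dt}=-(1-a)\hat e.$$
Hence the linear form
$$\vartheta=\hat y-\frac{a\mu}{\lambda+1-a}\,\hat e$$
is a left eigenvector with eigenvalue $\lambda=a(\mu-1)>0$.

At $x^*$ the coordinates $e$ do not move under (2). With positive probability, driver $i$ is alone on route 1. In that event $\hat y$ changes by $\gamma_n(-\bar c_1-f_i(q))$, which is positive because $\bar c$ is strictly increasing. The increment of $\vartheta$ has mean zero at $x^*$, so its variance is positive.

By Lemma 11, $\mathbb P(x_n\to x^*)=0$. There are finitely many such points $x^*$, and the theorem follows. □

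By the uniqueness in Lemma 1, these results also apply to games that were not designed in advance.

**Corollary 12.** *Suppose that a two-route game has an equilibrium $p$ in which no two drivers behave alike. Then the permutations of $p$ are global maximizers of $\Psi$. They are its only local maximizers and the only equilibria with $N$ classes. If one route has constant travel time, the mixed strategies generated by (2) converge almost surely to one of them.*

**Proof.** By Lemma 1, the net times are canonical for $p$. Apply Propositions 2 and 8 and Theorem 9, after exchanging the names of the routes if necessary. □

CMS close their paper by asking whether tolls could select the equilibrium that is learned. Theorem 9 describes what fixed anonymous tolls can achieve on two routes: load-dependent tolls that bring the total costs to the form in the theorem implement any completely mixed profile almost surely, up to the names of the drivers. With three or more routes, Theorem 3 still makes any profile a maximizer of the potential. We do not know whether every profile can also be learned in that case, nor what replaces the thresholds (16).
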